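# Stochastic Invariants and the Existential Theory of the Reals: Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, Novotný and Žikelić bound the termination probability of an affine probabilistic program by combining a linear ranking supermartingale with a stochastic invariant, which is certified by a linear repulsing supermartingale. They reduce the synthesis of these certificates to the existential theory of the reals and ask for more practical approaches. We prove matching lower bounds, all for programs without nondeterminism.

First, when the supporting pure invariant is given, synthesis is ∃ℝ-complete. It is even ∃ℝ-hard to distinguish programs having certificates of arbitrarily small error from programs having none.

Second, existence of a certificate remains ∃ℝ-complete for control flow graphs with a single variable, and arbitrarily precise pure invariants do not remove the hardness. On such graphs of size $s$, rational certificates can require $2^{s^{\Omega(1)}}$ bits.

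Third, suppose the pure invariant is synthesized too, as an inductive convex polyhedron at each location with no more inequalities than there are variables. Then every sound analysis that is at least as precise is ∃ℝ-hard, whatever technique it uses. The proof shows that every system of non-strict quadratic inequalities with no solution in $[0,1]^n$ has a Lovász–Schrijver refutation that stores only $n+1$ inequalities at a time.

## 1. Introduction

*Probabilistic termination.* A program that makes random choices may terminate with a probability strictly between 0 and 1. The probabilistic termination problem asks for a lower bound on this probability. A ranking supermartingale supported by an ordinary, or *pure*, invariant proves termination with probability 1 [3], so it does not apply to such programs.

*Stochastic invariants.* Chatterjee, Novotný and Žikelić [5] proposed invariants that may fail with small probability. A *repulsing supermartingale* bounds the probability of failure. A ranking supermartingale shows that almost every run which respects the invariant terminates.

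*Previous results: synthesis.* For given polyhedral invariants, linear supermartingales of both kinds can be found by linear programming. When the stochastic invariant is unknown, the constraints become quadratic, and [5, Theorem 9] solves them in the existential theory of the reals. The search for a more practical approach is left there as future work. We know of no earlier lower bound for this problem.

*Motivating example.* In a non-probabilistic program with one variable, a convex invariant is an interval. Its endpoints enter the constraints linearly, so linear arithmetic suffices. A coin flip changes this.

Suppose location $V_0$ terminates if $x>1$, location $V_1$ terminates if $x<0$, and both diverge otherwise. A linear repulsing supermartingale may take the values $-w_0(x-1)$ and $w_1x$ there, with unknown slopes $0<w_1<w_0$. Let a third location move to $V_0$ with probability $2/3$ and to $V_1$ otherwise. The expected next value is negative exactly when
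$$x>\frac{2w_0}{2w_0-w_1}.$$
The boundary of the stochastic invariant is thus governed by a quotient of slopes. We show that this effect can express arbitrary systems of strict quadratic inequalities.

*Our contributions.* We examine three ways in which one might hope to avoid the theory of the reals.

1. *Approximating the bound.* Over a given pure invariant, synthesis is ∃ℝ-complete for single-loop programs. It stays hard under the promise that either arbitrarily small errors can be certified or no certificate exists (Theorem 1).
2. *Using few variables or better pure invariants.* Existence of a certificate is ∃ℝ-complete for one-variable control flow graphs that are acyclic apart from two absorbing locations. The negative instances have no certificate over any pure invariant, even the exact reachable set (Theorem 2). The construction also gives an unconditional lower bound on the size of certificates.
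3. *Changing the method.* Suppose pure invariants are synthesized as well, as inductive polyhedra with at most as many inequalities per location as there are variables. Then every sound analysis that proves what these certificates prove is ∃ℝ-hard (Theorem 3 and Corollary 3). In the negative instances the property to be proved is false, so no richer class of certificates can help.

The three results use different families of programs. We do not claim that their features hold simultaneously.

## 2. Preliminaries

### 2.1 Linear Predicates and Programs

A *linear predicate* is a finite disjunction of finite conjunctions of strict or non-strict affine inequalities. Inputs have rational coefficients written in binary. Synthesized objects may have real coefficients unless stated otherwise.

We use the model of [5], restricted to uniform sampling and without nondeterminism. These restrictions only strengthen our lower bounds.

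**Definition 1 (pCFG).** A *probabilistic control flow graph* has finitely many real variables and locations, an initial location and valuation, and a terminal location *out* whose only transition is a self-loop. Every other location has one of two types.

- At a *deterministic* location, the transitions are guarded by linear predicates, exactly one of which holds at each valuation. A transition may update one variable, either by an affine function or by a uniform sample from a closed interval.
- At a *probabilistic* location, a successor location is drawn from a fixed distribution, and no variable changes.

An *affine probabilistic program* (APP) is a while-program with these assignments, guards and coin flips. The standard translation gives a pCFG with one location per statement.

A *configuration* is a pair of a location and a valuation, and $s_{\rm init}$ is the initial configuration. In defining successors and reachability, a sample may return any point of its interval.

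A *linear predicate map* (LPM) assigns a linear predicate to each location. We identify it with the set of configurations it describes. It is a *pure invariant* if it contains all reachable configurations. It is *inductive* if it contains $s_{\rm init}$ and is closed under successors.

A *linear expression map* (LEM) $\eta$ assigns an affine function to each location. We write $\mathrm{pre}_\eta(s)$ for the expected value of $\eta$ one step after $s$.

### 2.2 The Class ∃ℝ

The class ∃ℝ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP and is contained in PSPACE; see [13]. We use three known facts.

**(F1) Simple stretchability** [15, 17]; see [13, Section 4]. The following problem is ∃ℝ-hard. Given $n\ge2$ and a list of constraints
$$\frac{b_j-b_i}{a_j-a_i}<\frac{b_l-b_k}{a_l-a_k}\qquad(i<j,\ k<l),\tag{1}$$
decide whether they have a real solution with $a_1<\dots<a_n$. The quotients are the abscissas at which the lines $y=b_i-a_ix$ cross, so such constraints can prescribe the order of crossings along every line.

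**(F2) Ball theorem** [13, Theorem 3.4]. A nonempty subset of $\mathbb R^n$ defined by a quantifier-free formula of length $L$ contains a point of norm at most $2^{2^{O(L\log L)}}$.

**(F3) Large coordinates** [9]. For infinitely many $m$ there are $m$ points in general position in the plane with the following property. Every set of integer points with the same orientations of triples has a coordinate with $2^{\Omega(m)}$ bits.

**Lemma 1.** *The following problems, for polynomials with integer coefficients, are ∃ℝ-hard.*

*(a) Given homogeneous quadratic forms $q_r$ in $n\ge2$ variables, decide whether some $w\ge0$ has $q_r(w)>0$ for all $r$.*

*(b) Given polynomials $q_r$ of degree at most 2, distinguish the case that the system $q_r(w)\ge0$ has a rational solution in $[0,1]^n$ from the case that it has no real solution in $[0,1]^n$.*

*Proof.* (a) The constraints in (F1) are invariant under translation, so we may require all variables to be non-negative. Clear the denominators in (1), and multiply each constraint $a_{i+1}-a_i>0$ by the sum of all variables.

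(b) If an instance of (a) is solvable, then by homogeneity the set
$$\{(w,Z): w\in[0,1]^n,\ Z>0,\ Zq_r(w)>1\text{ for all }r\}$$
is nonempty. By (F2), for a suitable $k$ polynomial in the input length, some $w\in[0,1]^n$ has $q_r(w)>2^{-2^k}$ for all $r$. By continuity we may take $w$ rational.

Add variables $\tau_0,\dots,\tau_k$ and impose
$$2\tau_0\ge1,\qquad \tau_{j+1}\ge\tau_j^2,\qquad q_r(w)\ge\tau_k .$$
The point $w$ extends to a rational solution with $\tau_j=2^{-2^j}$. Conversely, every solution has $\tau_k>0$ and therefore solves the instance of (a). ∎

## 3. Stochastic Invariants and Their Certificates

This section recalls the proof rule of [5] and states the synthesis problem.

**Definition 2 (Ranking and repulsing supermartingales).** Let $I$ be an LPM.

- An LEM $\rho$ is a *linear ranking supermartingale* (LRSM) supported by $I$ if $\rho\ge0$ and $\mathrm{pre}_\rho\le\rho-1$ at every non-terminal configuration of $I$.
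- An LEM $\eta$ is a *linear repulsing supermartingale* (LRepSM) for a set $C$, supported by $I$, if for some $\epsilon,c>0$:
  1. the initial value $m_0=\eta(s_{\rm init})$ is negative;
  2. $\eta\ge0$ on $I\cap C$;
  3. $\mathrm{pre}_\eta\le\eta-\epsilon$ at every non-terminal configuration of $I\setminus C$;
  4. $|\eta(s')-\eta(s)|\le c$ for every $s\in I$ and every successor $s'$ of $s$.

For a pure invariant $I$, the bound of [5, Theorem 4] on the probability of reaching $C$ is
$$e^{\epsilon m_0/(c+\epsilon)^2}\,\frac{\gamma^{\lceil|m_0|/c\rceil}}{1-\gamma},\qquad \gamma=e^{-\epsilon^2/(2(c+\epsilon)^2)}.\tag{2}$$
We call (2) the *error* of $\eta$. We use only that it tends to 0 when $c/\epsilon$ is fixed and $|m_0|/c\to\infty$. Our results therefore also hold for any sharper bound.

**Definition 3 (Certificate).** A *certificate over a pure invariant $I$* consists of:

- LPMs $PI_1,\dots,PI_k$ with $k\ge0$, the stochastic invariants;
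- for each $j$, an LRepSM $\eta_j$ for the complement of $PI_j$, supported by $I$;
- an LRSM supported by $I\cap PI_1\cap\dots\cap PI_k$.

Its *error* is the sum of the errors of the $\eta_j$. It is *simple* if $k=1$ and $PI_1=\{\eta_1<0\}$.

From a certificate of error $p$, the rule of [5, Theorem 2] concludes that the program terminates with probability at least $1-p$.

*The synthesis problem.* Given a pCFG and a pure invariant $I$, decide whether there is a certificate over $I$ with $k=1$. This is the problem of [5, Section 7], in the variant that uses a given pure invariant.

That section also fixes a template for $PI_1$. The choice of template does not affect our reductions, provided it allows one strict inequality per location in addition to $I$. Our positive instances have simple certificates, and our negative instances have none for any $k$.

**Lemma 2.** *Let $\eta$ be an LRepSM for any set, supported by $I$. Then $\mathrm{pre}_\eta(s)\le\eta(s)-\epsilon$ at every non-terminal $s\in I$ with $\eta(s)<0$. Moreover, the synthesis problem is in ∃ℝ.*

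*Proof.* Such an $s$ lies outside $C$ by condition 2, so condition 3 applies. Hence $\eta$ is also an LRepSM for $\{\eta\ge0\}$. In a certificate we have $I\cap\{\eta_1<0\}\subseteq PI_1$. Thus a certificate with $k=1$ remains valid when $PI_1$ is replaced by $\{\eta_1<0\}$.

It remains to express the existence of a simple certificate, which is done as in [5]. The unknowns are $\epsilon$, $c$ and the coefficients of two LEMs. Split the guards and $I$ into their disjuncts. Each universally quantified condition then says that a system of linear inequalities, whose coefficients are polynomials in the unknowns, has no solution. Motzkin's transposition theorem turns each such statement into an existential formula of polynomial size. ∎

## 4. Hardness of Synthesis and of Approximation

**Theorem 1.** *The synthesis problem is ∃ℝ-complete. Moreover, for a single-loop APP with a given inductive interval invariant $I$, it is ∃ℝ-hard to distinguish the following cases:*

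1. *for every $p>0$ there is a simple certificate over $I$ with error at most $p$;*
2. *there is no certificate over $I$.*

*Key proof idea.* The coefficients of the LRepSM are the unknowns $a,b$ of (F1). For each constraint, one guard is a segment that crosses the hyperplane $a\cdot y=0$. Decrease of the LRepSM at the crossing point is exactly inequality (1).

*Proof.* Membership is Lemma 2. Take an instance of (F1), and let $e_1,\dots,e_n$ be the unit vectors. For the $r$-th constraint (1), let $S_r$ be the segment from $e_i-e_j$ to $e_l-e_k$. The program has variables $y,z\in\mathbb R^n$ and $u$, all initially 0.

```
while u ≤ 0 do
  if      z = 0 and y = 2(e_2 − e_1)     then skip
  ...
  else if z = 0 and y = 2(e_n − e_{n−1}) then skip
  else if z = 0 and y ∈ S_1              then z := −y
  ...                                    (one branch for each S_r)
  else u := 1
od
```

The statement `z := −y` abbreviates $n$ assignments. The invariant $I$ requires $y,z\in[-2,2]^n$ and $0\le u\le1$ everywhere, and $u=0$ inside the loop body. It is inductive.

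If $a_1<\dots<a_n$, then $a\cdot y$ vanishes at exactly one point $y_r^*$ of $S_r$. This point is a positive multiple of
$$(a_l-a_k)(e_i-e_j)+(a_j-a_i)(e_l-e_k).$$
Hence constraint (1) is equivalent to $b\cdot y_r^*>0$.

*From a certificate to a solution.* The configuration at the loop head with $y=2(e_{i+1}-e_i)$, $z=0$ and $u=0$ returns to itself after one iteration. So $I$ alone supports no LRSM, and every certificate contains an LRepSM $\eta$. At the loop head, write
$$\eta=a\cdot y+b\cdot z+\nu u-\mu .$$
The initial value is negative, so $\mu>0$.

By Lemma 2, once $\eta$ is negative it decreases strictly along the rest of an iteration. It is therefore non-negative at the recurring configurations above. This gives $2(a_{i+1}-a_i)\ge\mu>0$.

Now start an iteration at $(y,z,u)=(y_r^*,0,0)$, where $\eta=-\mu<0$. Since $a\cdot y_r^*=0$, no `skip` branch is taken, and the iteration sets $z=-y_r^*$. As $\eta$ decreases, $b\cdot y_r^*>0$. Thus $(a,b)$ is a solution.

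*From a solution to certificates.* Let $(a,b)$ be a solution. Subtracting a large multiple of $a$ from $b$ preserves (1), so we may assume $b_1>\dots>b_n$. Then $b\cdot y$ is positive at $e_i-e_j$ and at $y_r^*$. It is therefore positive on the part of $S_r$ where $a\cdot y\le0$.

By continuity there is a $\mu$ with $0<\mu\le\min_i 2(a_{i+1}-a_i)$ such that $b\cdot y>0$ on all the compact sets $S_r\cap\{a\cdot y\le\mu\}$. Let $H$ be the number of locations. Scale $b$ so that $b\cdot y\ge H$ on these sets.

Put $g=b\cdot z-Hu$ and define an LEM $\rho$ as follows.

- At the loop head $\rho=g$, and at *out* $\rho=g-1$.
- At the $s$-th test in the body, $\rho=g-s$.
- Inside a branch, with $t$ transitions left before the loop head, $\rho$ is $t$ plus the value that $g$ will have after them.

Consider the transition from test $s$ into a branch of length $t$, taken from a configuration of $I$ with $a\cdot y<\mu$. The branch is not a `skip` branch, so executing it lowers $g$ by at least $H$. The transition therefore changes $\rho$ by at most $-H+s+t\le-1$. All other transitions from non-terminal locations lower $\rho$ by exactly 1.

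Since $I$ is bounded, we can add a constant to make $\rho\ge0$ on $I$. The one-step differences of $\rho$ on $I$ are bounded by some $c_0$.

For $\delta>0$ put $\eta=a\cdot y-\mu+\delta\rho$. On $I$, the inequality $\eta<0$ implies $a\cdot y<\mu$. So $\rho$ is an LRSM supported by $I\cap\{\eta<0\}$. The program never changes $y$. Hence, for small $\delta$, the map $\eta$ is an LRepSM for $\{\eta\ge0\}$ with $\epsilon=\delta$, $c=\delta c_0$ and $m_0\le-\mu/2$. Its error tends to 0 with $\delta$. ∎

Theorem 1 settles the complexity of the problem as posed. Its hard instances, however, depend on a weak pure invariant: constant propagation would discover that $y=0$. The next two sections remove this dependence.

## 5. Hardness with a Single Variable

### 5.1 The Construction

Take an instance $q_r(w)=\sum_{i,j=1}^n c^r_{ij}w_iw_j$ of Lemma 1(a). Put
$$K=1+2\max|c^r_{ij}|,\qquad d^r_j=\sum_{i=1}^n(K-c^r_{ij})-K .$$
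Since $n\ge2$, all the numbers $K-c^r_{ij}$ and $d^r_j$ are positive.

We build a pCFG $\mathcal G$ with one variable $x$. It has a non-terminal location *trap* whose only transition is a self-loop. Probabilities are specified by weights, to be normalized. The indices $i,j$ range over $1,\dots,n$.

| Location | Behaviour |
|---|---|
| $V_0$ | go to *out* if $x>1$, otherwise to *trap* |
| $V_i$ | go to *out* if $x<0$, otherwise to *trap* |
| $M_i$ | probabilistic: weight 2 on $V_0$, weight 1 on $V_i$ |
| $T_{ij}$ | set $x:=x+1$ and go to $M_i$ |

The *tests* are the following probabilistic locations. Each is entered with a fixed value of $x$.

| Test | Entry value | Weights |
|---|---|---|
| $A_i$ | $2$ | 2 on $V_0$, and 1 on $V_i$ |
| $B$ | $-1$ | 1 on $V_0$, and 2 on each of $V_1,\dots,V_n$ |
| $U_{ij}$ | $-1$ | 3 on $T_{ij}$, and 1 on $V_j$ |
| $Q_r$ | $1$ | $3(K-c^r_{ij})$ on each $T_{ij}$, and $d^r_j$ on each $V_j$ |

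Let $R$ be the number of tests, and let $N=R+3n^2+1$. Initially $x=0$. The initial location samples $x$ uniformly from $[-N,N]$ and moves to a deterministic location $D$, which acts as follows.

- If $t-1\le x<t$ with $t\in\{1,\dots,R\}$, it sets $x$ to the entry value of the $t$-th test and moves there.
- If $|x+3s|\le1$ with $s\in\{1,\dots,n^2\}$, it sets $x:=x+3s$ and moves to the $s$-th of the locations $T_{ij}$.
- In all other cases it moves to *out* if $x>-1$, and to *trap* if $x\le-1$.

The second rule makes whole intervals reachable at the $T_{ij}$, so no pure invariant can exclude them.

Let $I$ fix $x$ to the entry value at each test, require $|x|\le1$ at each $T_{ij}$, and require $|x|\le N$ elsewhere. This is an inductive interval invariant.

For numbers $w_0,\dots,w_n$ we write
$$W=w_1+\dots+w_n,\qquad g_i(x)=2w_0(x-1)-w_ix .$$
Thus $g_i(0)=-2w_0$ and $g_i(2)=2(w_0-w_i)$. It is convenient to work with $f=-\eta$.

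### 5.2 Correctness

**Lemma 3.** *Let $f$ be an LEM for $\mathcal G$ such that:*

1. *$f(s_{\rm init})>0$;*
2. *$f\le0$ at all reachable configurations of* trap;
3. *$f(s)>0$ implies $\mathrm{pre}_f(s)>0$ for all reachable non-terminal $s$.*

*Then some $w\ge0$ has $q_r(w)>0$ for all $r$. Each $w_i$ is either 0 or the absolute value of the slope of $f$ at $V_i$.*

*Key proof idea.* The location $M_i$ bounds the ratio of the values of $f$ at the two ends of the interval at $T_{ij}$. The test $U_{ij}$ bounds the value at one end in terms of $w_j$. Together they bound the value at the other end by a product.

*Proof.* *Step 1: all tests are positive.* By conditions 1 and 3, and since $f$ is affine at $D$, we have $f(D,0)>0$. The configuration $(D,-1)$ moves to *trap*, so $f(D,-1)\le0$. Hence $f(D,x)>0$ for all $x\ge0$. Applying condition 3 twice shows that $\mathrm{pre}_f>0$ at every test, at its entry value.

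*Step 2: the unknowns.* The configurations $(T_{ij},x)$ are reachable for $x\in[-1,1]$. Hence $(M_i,x)$, $(V_i,x)$ and $(V_0,x)$ are reachable for $x\in[0,2]$. The configuration $(V_0,-1)$ is reachable through $B$. Conditions 2 and 3 give
$$f(V_i,0)\le0,\quad f(V_i,2)\le0,\quad f(V_0,-1)\le0,\quad f(V_0,1)\le0 .$$

Let $\alpha_k$ be the slope of $f$ at $V_k$. Put $w_0=\max(\alpha_0,0)$, and $w_i=\max(-\alpha_i,0)$ for $i\ge1$. For $x\in[-1,2]$ we then have
$$f(V_0,x)\le w_0(x-1),\qquad f(V_i,x)\le-w_ix .\tag{3}$$
The first inequality follows from $f(V_0,1)\le0$ if $\alpha_0\ge0$, and from $f(V_0,-1)\le0$ otherwise. The second follows from $f(V_i,0)\le0$ if $\alpha_i\le0$, and from $f(V_i,2)\le0$ otherwise.

By (3), the tests $A_i$ and $B$ give
$$0\le w_i<w_0<W .$$

*Step 3: the products.* Let $\lambda=w_0/(2w_0-w_i)\in(0,1)$, so that $g_i(2\lambda)=0$. By (3), $\mathrm{pre}_f(M_i,2\lambda)\le0$. Condition 3 gives $f(M_i,2\lambda)\le0$, and then $f(T_{ij},2\lambda-1)\le0$. That is,
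$$\lambda f(T_{ij},1)+(1-\lambda)f(T_{ij},-1)\le0 .$$
The test $U_{ij}$ gives $-3f(T_{ij},-1)<w_j$. Since $(1-\lambda)/\lambda=1-w_i/w_0$, we obtain
$$3f(T_{ij},1)\le(1-w_i/w_0)\,w_j .$$

*Step 4: the quadratic forms.* The test $Q_r$ now gives
$$0<\sum_{i,j}(K-c^r_{ij})\Big(1-\frac{w_i}{w_0}\Big)w_j-\sum_jd^r_jw_j
=KW-\frac{KW^2-q_r(w)}{w_0}.$$
Therefore $q_r(w)>KW(W-w_0)>0$. ∎

**Lemma 4.** *If some $w\ge0$ has $q_r(w)>0$ for all $r$, then $\mathcal G$ has a simple certificate over $I$ with rational coefficients.*

*Proof.* By continuity we may assume that all $w_i$ are positive and rational. Let $w_0=\theta W$, where the rational $\theta<1$ is close to 1. With $\epsilon$ still to be chosen, define
$$f(V_0,x)=w_0(x-1),\qquad f(V_i,x)=-w_ix,\qquad f(\textit{trap},x)=0,$$
$$f(M_i,x)=\tfrac13g_i(x)-\epsilon,\qquad f(T_{ij},x)=\frac{w_j}{6W}\,g_i(x+1)-2\epsilon .$$

For $\epsilon=0$, the weighted sums of $f$ over the successors of the tests, at their entry values, are
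$$A_i:\ 2(w_0-w_i),\qquad B:\ 2(W-w_0),\qquad U_{ij}:\ (1-\theta)w_j,$$
$$Q_r:\ \sum_{i,j}(K-c^r_{ij})\Big(\theta-\frac{w_i}{W}\Big)w_j-\sum_jd^r_jw_j .$$
The last expression tends to $q_r(w)/W>0$ as $\theta\to1$, and $w_i<W$ because $n\ge2$. Fix $\theta$ so that all these sums are positive.

Let $3\kappa$ be the least of the corresponding normalized averages, and put $\epsilon=\kappa/(2N+3)$. Complete $f$ as follows:

- $f=\kappa$ at the tests;
- $f(D,x)=2\epsilon(x+1)$;
- $f=\epsilon$ at the initial location;
- at *out*, $f$ is a constant exceeding all its other values on $I$ by at least $\epsilon$.

We check that $f>0$ implies $\mathrm{pre}_f\ge f+\epsilon$ at the non-terminal configurations of $I$.

- At the initial location, $\mathrm{pre}_f=f(D,0)=2\epsilon$.
- At $D$, positivity means $x>-1$, so the successor is a test or *out*. Also $f+\epsilon\le(2N+3)\epsilon=\kappa$.
- At a test, $\mathrm{pre}_f\ge3\kappa-2\epsilon\ge\kappa+\epsilon$.
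- At $T_{ij}$, positivity implies $g_i(x+1)>0$. The claim follows from $w_j/(6W)\le1/3$.
- At $M_i$, we have $\mathrm{pre}_f=f+\epsilon$.
- At $V_0$ and $V_i$, positivity implies that the successor is *out*.
- At *trap*, $f$ is never positive.

Differences are bounded because $I$ is bounded and inductive. Thus $\eta=-f$ is an LRepSM for $\{\eta\ge0\}$.

Finally, assign the constants $6,5,4,3,2,1$ to the initial location, $D$, the tests, the $T_{ij}$, the $M_i$ and the $V_k$, respectively. Assign 0 to *out* and *trap*. This is an LRSM supported by $I\cap\{\eta<0\}$, because that set excludes *trap*. ∎

**Theorem 2.** *The synthesis problem is ∃ℝ-complete for pCFGs with one variable whose only cycles are the self-loops at two absorbing locations. For these graphs it is ∃ℝ-hard to distinguish the following cases:*

1. *there is a simple certificate over a given inductive interval invariant;*
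2. *there is no certificate over any pure invariant.*

*Proof.* The graph $\mathcal G$ is computable in polynomial time, and Lemma 4 handles solvable instances.

Conversely, take a certificate over any pure invariant. Since *trap* is reachable, the pure invariant alone supports no LRSM. So the certificate contains an LRepSM $\eta$. By Lemma 2, $f=-\eta$ satisfies condition 3 of Lemma 3. It satisfies condition 2 as well, because $\eta$ cannot decrease along a self-loop. Condition 1 holds by definition. Hence the instance is solvable. ∎

Theorem 2 concerns existence only: we do not claim that the error (2) is small on these instances. The graph $\mathcal G$ also uses unrestricted jumps, and we make no claim about structured one-variable programs.

### 5.3 Consequences

**Corollary 1 (Size of certificates).** *For infinitely many $s$, some one-variable pCFG of size $s$ has a rational certificate, but each of its rational certificates, over any pure invariant, has a coefficient with $2^{s^{\Omega(1)}}$ bits.*

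*Proof.* The orientation of three points is the sign of a quadratic form in their coordinates. Apply the construction to the forms that prescribe the orientations in (F3). Translating the points into the positive quadrant gives a solution, so Lemma 4 gives a rational certificate. The graph has size polynomial in $m$.

Suppose the coefficients of a rational certificate have at most $b$ bits. Lemma 3 gives points with the prescribed orientations whose coordinates have at most $b$ bits. Clearing denominators gives integer coordinates with $O(mb)$ bits. By (F3), $b=2^{\Omega(m)}$. ∎

Lemma 3 uses neither strict drift nor bounded differences, so it also applies to the later rules based on non-negative supermartingales [1, 4]. In the form of [1, Example 4], the rule asks for a region $J$, non-negative functions $v,\rho$ and an $\epsilon>0$ such that:

- $\mathrm{pre}_v\le v$ on $J$, and $v\ge1$ outside $J$;
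- $\mathrm{pre}_\rho\le\rho-\epsilon$ at the non-terminal configurations of $J$.

It concludes that the termination probability is at least $1-v(s_{\rm init})$.

**Corollary 2.** *For one-variable pCFGs whose state space is a given inductive interval invariant, it is ∃ℝ-hard to decide whether this rule proves a positive bound with $v$ an LEM.*

*Proof.* If it does, then $J$ excludes *trap*, and $f=1-v$ satisfies the hypotheses of Lemma 3. Conversely, take $f$ and the LRSM from Lemma 4, and put $J=\{f>0\}$ and $v=1-f/\max_I f$. ∎

## 6. Hardness for All Sound Analyses

A lower bound for a class of certificates does not exclude a fast analysis that proves the same facts by other means. For example, the termination probability of $\mathcal G$ is easy to compute directly. We now prove a lower bound that applies to every sound method, in the setting where the pure invariant must also be found.

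**Definition 4 (Small invariant).** An invariant of a program with $d$ variables is *small* if it is inductive and assigns to each location a conjunction of at most $d$ non-strict linear inequalities with rational coefficients. No bound is placed on the bit length of the coefficients.

*Intuitive idea.* Our programs search at random for a refutation of a quadratic system, and their variables hold the coefficients of derived inequalities. If the system has a solution, then "all stored inequalities hold at that solution" is a small invariant showing that the search never succeeds. If it has none, we must show that a refutation fits in the available memory.

### 6.1 Refutations with Few Stored Inequalities

Fix polynomials $q_r$ of degree at most 2 in $w_1,\dots,w_n$, with integer coefficients. Let
$$\Lambda=\{w_1,\ 1-w_1,\ \dots,\ w_n,\ 1-w_n\}.$$
We use registers $L_1,\dots,L_n$ holding affine polynomials, and one register $S$ holding a polynomial of degree at most 2. We write $L_0$ for the constant 1. The *commands* are:

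- (a) $S:=0$;
- (b) $S:=S+\lambda L_i$, for $\lambda\in\Lambda$ and $0\le i\le n$;
- (c) $S:=S+q_r$;
- (d) if $S$ has no quadratic terms then $L_i:=S$, for $1\le i\le n$.

These are the lift-and-project rules of Lovász and Schrijver [11], without squares or Boolean axioms. Let *Neg* be the condition that $L_1$ is a negative constant.

**Example.** Let $n=1$ and $q=-4w^2+4w-2$. Starting from $L_1=w$, the commands can store in turn
$$q+4w\cdot w=4w-2,\qquad q+w(4w-2)=2w-2,\qquad q+2w(2w-2)=-2 .$$
The lower bound on $w$ moves from $0$ to $1/2$ to $1$, and then a contradiction appears.

**Lemma 5.** *If the system $q_r\ge0$ has no solution in $[0,1]^n$, then some fixed finite sequence of commands leads from any register contents to* Neg.

*Key proof idea.* We sweep the cube in lexicographic order, with one register for each coordinate. A recursive call cuts off a thin slice. We then overwrite the register, so the inequalities used for earlier slices need not be kept.

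*Proof.* Commands (a) and (d) can set all registers to zero, so we may start there. From then on all coefficients are integers. For given register contents, define two sets of polynomials:

- $\mathcal A_i$ consists of the non-negative rational combinations of $L_1,\dots,L_i$, with $\mathcal A_0=\{0\}$.
- $\mathcal B_i$ consists of the non-negative rational combinations of the $q_r$ and of the products $\lambda L_j$ with $\lambda\in\Lambda$ and $0\le j\le i$.

The set $\mathcal B_i$ contains $\lambda\mathcal A_i$ for all $\lambda\in\Lambda$. Since $w_1+(1-w_1)=1$, it also contains $1$ and $\mathcal A_i$. After clearing denominators, commands (a)–(c) can put a positive multiple of any member of $\mathcal B_i$ into $S$, without changing any $L_j$.

Call $h$ a *gauge* for a rational point $a\in[0,1]^i$ if
$$h\in\mathcal A_i\qquad\text{and}\qquad h\pm(w_j-a_j)\in\mathcal A_i\quad\text{for all }j\le i .$$

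**Claim.** For each $i\in\{0,\dots,n\}$ there is a positive integer $K_i$, depending only on $i$ and the system, with the following property. Whenever $h$ is a gauge for a rational $a\in[0,1]^i$, some sequence of commands leaves $L_1,\dots,L_i$ unchanged and puts a positive multiple of $K_ih-1$ into $S$.

For $i=0$, the polynomial $h=0$ is a gauge for the empty tuple. The claim then puts a negative constant into $S$, and command (d) establishes *Neg*. It remains to prove the claim, which we do by downward induction on $i$.

*Base case $i=n$.* By compactness there is a rational $\delta>0$ such that $\min_rq_r\le-\delta$ throughout the cube. Choose $q=q_r$ with $q(a)\le-\delta$. Using the identities
$$w_sw_t-a_sa_t=w_t(w_s-a_s)+a_s(w_t-a_t),\qquad 1=w_1+(1-w_1),$$
we can write
$$q(w)=q(a)+\sum_{s=1}^n\sum_{\lambda\in\Lambda}\beta_{s\lambda}\,\lambda\,(w_s-a_s).$$
The $\beta_{s\lambda}$ are rational, and $\sum|\beta_{s\lambda}|\le\Gamma$. Here $\Gamma$ is three times the largest sum of absolute values of the coefficients of any $q_r$.

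For each term, with $\beta=\beta_{s\lambda}$,
$$|\beta|h-\beta\lambda(w_s-a_s)=|\beta|\Big[\lambda\big(h-\mathrm{sgn}(\beta)(w_s-a_s)\big)+(1-\lambda)h\Big].$$
This polynomial lies in $\mathcal B_n$, because $h$ is a gauge and $1-\lambda\in\Lambda$. Adding all these polynomials to $q$ gives
$$\Big(\sum|\beta_{s\lambda}|\Big)h+q(a)\in\mathcal B_n .$$
Let $K_n=\lceil\Gamma/\delta\rceil$. Adding non-negative multiples of $h$ and of 1 gives $\delta(K_nh-1)\in\mathcal B_n$, as required.

*Step from $i+1$ to $i$.* Write $K=K_{i+1}$ and $y=w_{i+1}$. Let $h$ be a gauge for $a\in[0,1]^i$. For $0\le t\le K+1$ put
$$G_t=y-\frac tK+(2^t-1)h .$$
We store positive multiples of $G_0,\dots,G_{K+1}$ in $L_{i+1}$, one after another, without changing $L_1,\dots,L_i$. This is possible for $G_0=yL_0\in\mathcal B_0$.

Suppose $L_{i+1}$ holds a positive multiple of $G_t$, where $t\le K$. Put $h'=G_t+2^th\in\mathcal A_{i+1}$. Then
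$$\begin{aligned}
h'-(y-t/K)&=(2^{t+1}-1)h,\\
h'+(y-t/K)&=2G_t+h,\\
h'\pm(w_j-a_j)&=G_t+(2^t-1)h+\big(h\pm(w_j-a_j)\big)\qquad(j\le i).
\end{aligned}$$
All the right-hand sides lie in $\mathcal A_{i+1}$, so $h'$ is a gauge for $(a,t/K)$. By the induction hypothesis we can put into $S$ a positive multiple of
$$Kh'-1=K\,G_{t+1}.$$
Command (d) copies it into $L_{i+1}$.

Once $G_{K+1}$ is stored, we have
$$G_{K+1}+(1-y)=(2^{K+1}-1)h-\frac1K\in\mathcal B_{i+1}.$$
This proves the claim with $K_i=K(2^{K+1}-1)$. ∎

### 6.2 From Refutations to Programs

Represent each register by one program variable per coefficient, all initially 0. Every command is then a sequence of affine assignments, preceded by a linear test in case (d). The condition *Neg* is a linear predicate.

Let `STEP` choose a command by a cascade of fair coin flips, giving each command positive probability, and execute it. We use two programs, with $t=0$ and $u=1$ initially.

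```
P1:  while not Neg do
       STEP; t := t + 1
     od

P2:  while u ≥ 1/2 do
       STEP;
       while Neg do skip od;
       u := sample(Uniform[−1,1])
     od
```

Both can be constructed in polynomial time, and both have at least $n+2$ variables.

**Theorem 3.** *For APPs without nondeterminism, each of the following is ∃ℝ-hard.*

1. *Distinguish programs in which a small invariant supports LRepSMs of arbitrarily small error for the terminal configurations from programs that terminate with probability 1.*
2. *Distinguish programs in which a small invariant supports an LRSM from programs that terminate with probability less than 1.*

*Proof.* We reduce from Lemma 1(b), using $P_1$ for item 1 and $P_2$ for item 2.

*No solution.* Take the sequence from Lemma 5, and let $\ell$ be its length. Whatever has happened before, $P_1$ exits within its next $\ell$ iterations with probability bounded below by a positive constant. Hence it terminates almost surely.

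With positive probability, $P_2$ follows the same sequence and keeps $u\ge1/2$ until *Neg* holds. It then stays in the inner loop forever.

*A rational solution $w^*$.* Consider the predicate
$$J:\qquad L_1(w^*)\ge0,\ \dots,\ L_n(w^*)\ge0,\ \ S(w^*)\ge0 .$$
It consists of $n+1$ rational linear inequalities in the program variables. It holds initially and contradicts *Neg*. Every command preserves it from any real valuation, because $\lambda(w^*)\ge0$ and $q_r(w^*)\ge0$.

At each location within the assignments of a command, use the preimage of $J$ under the remaining assignments of that command. This again consists of $n+1$ inequalities. At all other locations use $J$, with three exceptions:

- use *false* at the terminal location of $P_1$;
- use *false* in the body of the inner loop of $P_2$;
- add $u\ge-1$ at the outer loop head of $P_2$.

This defines small invariants for both programs.

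For $P_1$, number the loop head 0 and the body locations $1,\dots,H-1$ in topological order. Give location number $s$ the value $\eta=-M-Ht-s$, where $M>0$. Every transition from a configuration of the invariant lowers $\eta$ by an amount between 1 and $H$. The invariant contains no terminal configuration. So $\eta$ is an LRepSM for the terminal configurations with $\epsilon=1$, $c=H$ and $m_0=-M$. Its error tends to 0 as $M\to\infty$.

For $P_2$, number the locations in the outer loop body $1,\dots,H$ in topological order, omitting the body of the inner loop. Define $\rho$ by:

- $\rho=3(H+1)-s$ at location number $s$;
- $\rho=2(H+1)(u+1)$ at the outer loop head;
- $\rho=-1$ at *out*.

At the loop head, $\rho\ge0$ on the invariant, and $\rho\ge3(H+1)$ when the loop is entered. In the body, $\rho$ drops by at least 1 per step and stays at least $2H+3$. Its expectation after the sampling is $2H+2$. Thus $\rho$ is an LRSM. ∎

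**Corollary 3.** *Let $\mathcal S$ be a set of APPs without nondeterminism that has one of the following properties.*

1. *No member of $\mathcal S$ terminates almost surely, and $\mathcal S$ contains every program in which a small invariant supports LRepSMs of arbitrarily small error for the terminal configurations.*
2. *Every member of $\mathcal S$ terminates almost surely, and $\mathcal S$ contains every program in which a small invariant supports an LRSM.*

*Then membership in $\mathcal S$ is ∃ℝ-hard.*

*Proof.* Such a set separates the two cases in the corresponding item of Theorem 3. ∎

Item 1 applies to sound methods that bound the violation probability of a stochastic invariant. Run such a method on the LPM that is false exactly at *out*, and let $\mathcal S$ contain the programs for which it returns a bound below 1. If the method returns any nontrivial bound whenever LRepSMs over a small invariant give arbitrarily small ones, then it solves an ∃ℝ-hard problem.

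Item 2 applies to every sound method whose lower bounds on termination probability are at least those given by certificates over small invariants.

**Remark.** The bound in Corollary 3 is tight. In the encoding of Lemma 2, the coefficients of the invariant can be treated as further real unknowns, with inductiveness as a further condition. For inputs given as pCFGs, this yields sets of both kinds in ∃ℝ. Their soundness follows from [5, Theorems 6 and 1].

## 7. Related Work

*Probabilistic programs.* The closest work is [5], which supplies the certificates, the synthesis problem and the upper bound. Takisaka et al. [18] study ranking and repulsing supermartingales through fixed points. Wang et al. [19] sharpen the bound (2) and synthesize exponential bounds over a given invariant. Completeness of rules based on stochastic invariants is studied in [4, 12, 1]. The synthesis procedures of [4, 1] again use non-linear real arithmetic. Corollary 2 shows that the underlying rule is ∃ℝ-hard already with one variable and a linear $v$.

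*Non-probabilistic programs.* Synthesis of linear invariants by quadratic constraints is due to Colón, Sankaranarayanan and Sipma [6]. For polyhedra with an unrestricted number of inequalities, Ben-Amram [2] proves PSPACE-hardness of deciding whether some invariant supports a linear ranking function for an integer loop. Monniaux [16] proves that existence of a polyhedral safety invariant is undecidable.

Monniaux's programs are safe whether or not the invariant exists, so his result concerns a form of proof. Theorem 3 bounds the number of inequalities and separates provable properties from false ones. Its hardness comes from the pure invariant, whereas that of Theorem 2 comes from the repulsing supermartingale.

*Proof systems and real complexity.* Kojima and Tunçel [10] showed that iterated Lovász–Schrijver relaxations converge for compact quadratic systems over the reals. Their iteration does not limit the number of inequalities kept. Our reduction needs such a limit, which Lemma 5 provides. The lexicographic sweep follows an idea familiar from Gomory's algorithm [8] and from the small-space cutting planes refutations of Galesi, Pudlák and Thapen [7], both of which concern integer variables.

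Our source problems come from the universality theorem of Mnëv [15], and the repeated squaring in Lemma 1(b) is standard [13]. A recent preprint [14] places ∃ℝ in the counting hierarchy. That improves the PSPACE bound stated in [5] and is consistent with our results.

## 8. Conclusion and Future Work

We showed that the reduction in [5] to the existential theory of the reals is optimal up to polynomial-time reductions. The hardness persists under approximation and, separately, for control flow graphs with one variable. When small pure invariants are synthesized as well, it extends to every sound analysis of at least the same precision.

Our proofs leave three questions open.

1. Does ∃ℝ-hardness extend to all sound analyses that only have to match certificates over a *given* pure invariant?
2. Does Theorem 3 hold with a constant number of inequalities per location?
3. Can the negative instances in item 2 of Theorem 3 be made to terminate with probability 0?
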